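\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Exact worst-case complexity of deterministic matrix--vector methods\\ for convex programming with linear inequality constraints}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Linearized augmented Lagrangian methods solve convex programs with linear inequality constraints by one proximal step and two matrix--vector products per iteration. Much work has gone into making their proximal weights small. We determine how small the weights in the resulting gap estimate can be for any deterministic method that accesses the constraint matrix through products, in the worst case over all dimensions. The answer is exact for every number $N\ge1$ of iterations and for all primal and dual strong convexity moduli. It is given by a scalar recursion. A linearized method with the usual cost per iteration attains it, provided that $N$, the moduli and a bound $L$ on the norm of the matrix are known. If a solution and its multiplier have norms at most $R$ and $S$, the optimal exact-penalty error is $LRS/(2N+1)$. For $\mu$-strongly convex objectives, with no bound on the solution, it is $\frac{L^2S^2}{2\mu}\tan^2\frac{\pi}{4N+4}$. For convex regularized least squares with a solution of norm at most $R$, the optimal objective error is $\frac{L^2R^2}{2}\tan^2\frac{\pi}{4N+2}$. The lower bounds hold even when all constraints are inequalities and the objective is known completely.

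\section{Introduction}

We study the convex program
\begin{equation}\label{P}
\min\{\theta(x)\mid Ax\ge b,\ x\in\cX\},
\end{equation}
in which $\theta$ is closed, proper and convex, $\cX\subset\Re^n$ is closed and convex, $A\in\Re^{m\times n}$ and $b\in\Re^m$. The augmented Lagrangian method (ALM) \cite{Hes,Pow,Roc} reduces \eqref{P} to a sequence of problems of the form
\begin{equation}\label{Q}
\min\Big\{\theta(x)+\frac1{2\nu}\|[b-Ax]_+\|^2\ \Big|\ x\in\cX\Big\},\qquad \nu>0,
\end{equation}
which are themselves expensive. He, Xu and Yuan \cite{HXY} avoid them by the linearized scheme
\begin{equation}\label{HXY}
\begin{cases}
\tilde\lambda^k=[\lambda^k-\beta(Ax^k-b)]_+,\\
x^{k+1}=\arg\min\{\theta(x)-(\tilde\lambda^k)^TAx+\frac{\tau r}2\|x-x^k\|^2\mid x\in\cX\},\\
\lambda^{k+1}=\tilde\lambda^k+\beta A(x^k-x^{k+1}),
\end{cases}
\end{equation}
where $r>\beta\|A\|^2$. They prove convergence for $\tau\in(3/4,1)$, which extends the result of \cite{HMY} for equality constraints. A small $\tau$ is desirable because the ergodic estimate after $N$ iterations carries the weights $\tau r/N$ and $1/(\beta N)$ on the squared primal and dual distances. The parameter $\beta$ trades one weight against the other, whereas $\tau$ lowers their product from about $\|A\|^2/N^2$ to about $\frac34\|A\|^2/N^2$.

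The factor $3/4$ is sharp for \eqref{HXY}. Thresholds of this kind have since been obtained for several variants of the primal-dual method of \cite{CP11}; see \cite{MCJH,BUG,Upa}. Each of them concerns one family of schemes. Our purpose is to answer the question behind them: \emph{how small can the two weights be if any method is allowed?}

We treat \eqref{P} and \eqref{Q} together as the saddle-point problem for
\begin{equation}\label{Lag}
\cL(x,\lambda)=\theta(x)-\lambda^TAx-\psi(\lambda)\quad\hbox{on}\quad\Omega=\operatorname{dom}\theta\times\operatorname{dom}\psi .
\end{equation}
From now on $\theta$ includes the indicator function of $\cX$. Fix $L>0$ and $\mu,\nu\ge0$. Our problem class consists of all functions \eqref{Lag}, in all dimensions, such that $\|A\|\le L$ and
\[
\theta_0=\theta-\frac\mu2\|\cdot\|^2,\qquad \psi_0=\psi-\frac\nu2\|\cdot\|^2
\]
are closed, proper and convex. The choice
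\begin{equation}\label{psi}
\psi(\lambda)=\frac\nu2\|\lambda\|^2-b^T\lambda,\qquad \operatorname{dom}\psi=\Re^m_+,
\end{equation}
gives \eqref{P} for $\nu=0$ and \eqref{Q} for $\nu>0$.

An \emph{$N$-product method} is a deterministic procedure that knows $\theta$ and $\psi$ completely and learns about $A$ only through products with vectors of its choice. It may use $N$ products with $A^T$ and $J$ products with $A$, where $J$ is any finite number that does not depend on the problem or its dimensions. All other computations are free. We place the starting point at the origin and ask for an output $(\hat x,\hat\lambda)$ with
\begin{equation}\label{G}
\cL(\hat x,\lambda)-\cL(x,\hat\lambda)\le\frac\alpha2\|x\|^2+\frac\gamma2\|\lambda\|^2,\qquad\forall\,(x,\lambda)\in\Omega .
\end{equation}

To state the answer, let $N\ge1$ and $\alpha,\gamma\ge0$. A \emph{staircase} for $(\alpha,\gamma)$ is a sequence
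\[
1=t_0\ge s_0>t_1>s_1>\dots>t_N>s_N=0
\]
such that, with $p_k=\sqrt{\alpha+\mu(1-s_k^2)}$ and $q_k=\sqrt{\gamma+\nu(1-t_k^2)}$,
\begin{equation}\label{stair}
L(t_k-s_k)=p_kq_k\quad(0\le k\le N),\qquad L(s_k-t_{k+1})=p_kq_{k+1}\quad(0\le k<N).
\end{equation}
We call $(\alpha,\gamma)$ \emph{critical} if it has a staircase.

\begin{theorem}\label{main}
Let $N\ge1$, $L>0$ and $\mu,\nu\ge0$.
\begin{itemize}
\item[(i)] Some $N$-product method guarantees \eqref{G} on the whole class if and only if $\alpha\ge\alpha'$ and $\gamma\ge\gamma'$ for a critical pair $(\alpha',\gamma')$.
\item[(ii)] Let $R,S>0$. The smallest bound that an $N$-product method can guarantee for
\[
\sup\{\cL(\hat x,\lambda)-\cL(x,\hat\lambda)\mid (x,\lambda)\in\Omega,\ \|x\|\le R,\ \|\lambda\|\le S\}
\]
is
\[
\cE_N(R,S)=\min\Big\{\frac12(\alpha R^2+\gamma S^2)\ \Big|\ (\alpha,\gamma)\hbox{ is critical}\Big\}.
\]
\end{itemize}
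The method \eqref{init}--\eqref{alg} attains these bounds. Both statements remain true if $\psi$ is restricted to the form \eqref{psi}.
\end{theorem}

The main cases have closed forms. For \eqref{P} with optimal value $\theta^*$, we use the exact-penalty error $e(\hat x)=\theta(\hat x)-\theta^*+S\|[b-A\hat x]_+\|$.

\begin{corollary}\label{cor}
For $N\ge1$ and $\|A\|\le L$, the best guarantees of $N$-product methods are as follows.
\begin{itemize}
\item[(a)] For $e(\hat x)$, on the problems \eqref{P} having a saddle point with $\|x^*\|\le R$ and $\|\lambda^*\|\le S$:
\[
\frac{LRS}{2N+1}.
\]
\item[(b)] For $e(\hat x)$, on the problems \eqref{P} with $\mu>0$ having a saddle point with $\|\lambda^*\|\le S$:
\[
\frac{L^2S^2}{2\mu}\tan^2\frac{\pi}{4N+4}.
\]
\item[(c)] For the objective error, on the problems \eqref{Q} having a solution with $\|x^*\|\le R$:
\[
\frac{L^2R^2}{2\nu}\tan^2\frac{\pi}{4N+2}.
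\]
\item[(d)] If $\mu,\nu>0$, the smallest $C$ for which \eqref{G} can be guaranteed with $(\alpha,\gamma)=C(\mu,\nu)$ is
\[
\frac1{\sinh^2((2N+1)\chi)},\quad\hbox{where $\chi>0$ solves}\quad \sinh\chi\,\tanh((2N+1)\chi)=\frac{\sqrt{\mu\nu}}L .
\]
\end{itemize}
Parts (a)--(c) also hold with $Ax=b$ and $\|b-Ax\|$ in place of $Ax\ge b$ and $\|[b-Ax]_+\|$.
\end{corollary}

We point out three consequences. First, without strong convexity the smallest product $\alpha\gamma$ is $L^2/(2N+1)^2$. So the progression from $1$ to $3/4$ ends at $1/4$, whatever the scheme. Second, the worst cases have the objective $\frac\mu2\|x\|^2$. A general nonsmooth objective therefore costs no additional products. Third, the bound in (c) applies to the lasso and to nonnegative least squares. It is asymptotically $64/\pi^2$ times smaller than the bound of FISTA \cite{BT}, and $32/\pi^2$ times smaller than that of OptISTA \cite{JDR}, which is exactly optimal when the smooth term is a black box.

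The orders $1/N$ and $1/N^2$ and the order of the linear rate are known. Upper bounds are given in \cite{Nes,CP11,CP16}, and lower bounds that match up to constant factors, in related oracle models, in \cite{Nem,OX,ZHZ,LG}. Exact complexities are known for smooth minimization \cite{KF,Dro,TD,DT}, composite minimization \cite{JDR} and fixed-point problems \cite{PR}. We are not aware of an earlier one for \eqref{P}, \eqref{Q} or \eqref{Lag}.

Several ingredients come from earlier work. For linear equations, $LR/(2N+1)$ is the classical Chebyshev bound on the residual, and our lower bound uses Nemirovsky's resisting oracle \cite{Nem}. His argument rotates the constraint space, so it has to be modified to respect $\Re^m_+$. Our upper bound is an estimate-sequence argument in the spirit of \cite{Nes}, in a variable version of the metric of \cite{HY}. For $\mu=\nu=0$ our iteration is the relaxed primal-dual method of \cite{HY,CP16} at the limiting relaxation parameter $2$; in that case only its start and its averaging weights are new.

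Section \ref{s2} studies the critical pairs. Section \ref{s3} presents the method, and Section \ref{s4} proves its estimate. Section \ref{s5} proves the lower bound and completes the proofs of the results above. Section \ref{s6} treats an unknown $\|A\|$ when $\mu=\nu=0$, and Section \ref{s7} concludes.

\section{Preliminaries}\label{s2}

\subsection{Optimality condition}

We write $w=(x,\lambda)$, $F(x)=\sup_\lambda\cL(x,\lambda)$, and $\|w\|_H^2=w^THw$ for any symmetric matrix $H$. The following fact is standard.

\begin{lemma}\label{opt}
Let $f$ be closed, proper and convex, and let $g$ be convex and differentiable. If $\tilde z$ minimizes $f+g$, then $f(\tilde z)-f(z)\le(z-\tilde z)^T\nabla g(\tilde z)$ for all $z$.
\end{lemma}

\subsection{Critical pairs}

It is sometimes convenient to merge the two sequences of a staircase into $\sigma_{2k}=t_k$ and $\sigma_{2k+1}=s_k$. Let $(\alpha_j,\mu_j)=(\gamma,\nu)$ for even $j$ and $(\alpha_j,\mu_j)=(\alpha,\mu)$ for odd $j$. Put
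\[
f_j(\sigma)=\sqrt{\alpha_j+\mu_j(1-\sigma^2)},\qquad P_j=f_j(\sigma_j).
\]
Then \eqref{stair} becomes
\begin{equation}\label{stair2}
L(\sigma_{j-1}-\sigma_j)=P_{j-1}P_j,\qquad 1\le j\le2N+1 .
\end{equation}
The strict inequalities in a staircase imply $P_j>0$ for all $j\ge1$. We call a pair \emph{positive} if $\alpha,\gamma>0$.

\begin{lemma}\label{curve}
\begin{itemize}
\item[(a)] The set of critical pairs is closed, and each critical pair has exactly one staircase.
\item[(b)] For each $\omega>0$ there is exactly one positive critical pair with $\gamma/\alpha=\omega$. This pair and its staircase depend continuously on $\omega$.
\item[(c)] Each pair in $\Re^2_+$ is either at least as large as a critical pair in both entries, or strictly smaller than a positive critical pair in both entries.
\end{itemize}
\end{lemma}

\begin{proof}
For arbitrary $\alpha,\gamma\ge0$, define $\sigma_0=1$ and
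\begin{equation}\label{rec}
\sigma_j=\min\{\sigma\in[0,1]\mid L(\sigma_{j-1}-\sigma)\le P_{j-1}f_j(\sigma)\},\qquad W(\alpha,\gamma)=\sum_{j=1}^{2N+1}P_{j-1}P_j .
\end{equation}
Let $a=P_{j-1}/L$. The convex quadratic $(\sigma_{j-1}-\sigma)^2-a^2f_j(\sigma)^2$ is nonpositive at $\sigma_{j-1}$. Hence $\sigma_j\le\sigma_{j-1}$, and $\sigma_j$ is the positive part of its smaller root:
\begin{equation}\label{root}
\sigma_j=\bigg[\frac{\sigma_{j-1}-a\sqrt{(1+\mu_ja^2)(\alpha_j+\mu_j)-\mu_j\sigma_{j-1}^2}}{1+\mu_ja^2}\bigg]_+ .
\end{equation}
Thus $\sigma_j$ and $W$ are continuous on $\Re^2_+$. At the origin all $\sigma_j$ equal $1$, and $W=0$.

We claim that $(\alpha,\gamma)$ is critical if and only if $W(\alpha,\gamma)=L$. In a staircase, a term $\sigma_j<\sigma_{j-1}$ is a root of the above quadratic, so it is the smaller root. The only other possibility is $\sigma_1=\sigma_0$, and then $P_0=0$ and \eqref{root} holds as well. A staircase therefore coincides with \eqref{rec}, and summing \eqref{stair2} gives $W=L$.

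Conversely, let $W=L$. By \eqref{rec}, $L(\sigma_{j-1}-\sigma_j)\le P_{j-1}P_j$, with equality when $\sigma_j>0$. If $\sigma_{2N+1}>0$, summation gives $W<L$. Hence $\sigma_{2N+1}=0$, and then $W=L$ forces all the equalities \eqref{stair2}. It remains to check the strict inequalities. Since $W>0$, we have $\alpha+\mu>0$, $\gamma+\nu>0$ and $(\alpha,\gamma)\ne0$. By \eqref{root}, $P_{j-1}>0$ then implies $\sigma_j<1$, and so $P_j>0$. Since $P_0>0$ if $\gamma>0$ and $P_1>0$ if $\alpha>0$, we obtain $P_j>0$ for all $j\ge1$. This proves the claim and (a).

The set in \eqref{rec} grows when $\alpha$ or $\gamma$ increases and when $\sigma_{j-1}$ decreases. By induction, each $\sigma_j$ is nonincreasing in $(\alpha,\gamma)$. Consequently $W$ increases strictly from $0$ to $\infty$ along each ray of positive pairs. Together with the continuity of $W$, this gives (b).

If $W(\alpha,\gamma)\ge L$, we can scale the pair down until $W=L$. If $W(\alpha,\gamma)<L$, we can increase both entries slightly and then scale up until $W=L$. This proves (c).
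\end{proof}

In particular, a positive critical pair with a given ratio can be computed by bisection on $W=L$, at $O(N)$ scalar operations per trial.

\subsection{Explicit staircases}\label{explicit}

\emph{Case $\mu=\nu=0$.} All steps in \eqref{stair2} are equal. The critical pairs are given by
\begin{equation}\label{c00}
(2N+1)\sqrt{\alpha\gamma}=L .
\end{equation}

\emph{Case $\mu>0=\nu$.} For $0<\phi\le\pi/(4N+4)$, put $c=\cos\phi/\sin((2N+1)\phi)\ge1$ and
\begin{equation}\label{c10}
\alpha=\mu(c^2-1),\qquad \gamma=\frac{L^2}{\mu}\tan^2\phi .
\end{equation}
With $\phi_k=2(N-k)\phi$, let $s_k=c\sin\phi_k$ and $t_k=c\sin(\phi_k+\phi)/\cos\phi$. Then $p_k=\sqrt\mu\,c\cos\phi_k$. Both $t_k-s_k$ and $s_k-t_{k+1}$ equal $c\tan\phi\cos\phi_k=p_k\sqrt\gamma/L$, so this is a staircase.

\emph{Case $\nu>0=\mu$.} For $0<\phi\le\pi/(4N+2)$, put $c=1/\sin((2N+1)\phi)\ge1$ and
\begin{equation}\label{c01}
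\alpha=\frac{L^2}{\nu}\tan^2\phi,\qquad \gamma=\nu(c^2-1).
\end{equation}
With $\phi_k=(2N-2k+1)\phi$, let $t_k=c\sin\phi_k$ and $s_k=c\sin(\phi_k-\phi)/\cos\phi$. Then $q_k=\sqrt\nu\,c\cos\phi_k$. Both $t_k-s_k$ and $s_{k-1}-t_k$ equal $c\tan\phi\cos\phi_k=\sqrt\alpha\,q_k/L$, so this is a staircase.

In each of the last two cases, $c$ decreases strictly from $\infty$ to $1$ as $\phi$ runs through its interval. The pairs thus meet every positive ray, and by Lemma \ref{curve}(b) they include all positive critical pairs.

\emph{Case $\mu,\nu>0$.} Let $\chi$ be as in Corollary \ref{cor}(d). Put $c=\coth((2N+1)\chi)$ and
\begin{equation}\label{c11}
(\alpha,\gamma)=(c^2-1)(\mu,\nu)=\frac{(\mu,\nu)}{\sinh^2((2N+1)\chi)} .
\end{equation}
With $\chi_j=(2N+1-j)\chi$, let $\sigma_j=c\tanh\chi_j$. Then $P_j=\sqrt{\mu_j}\,c/\cosh\chi_j$, and \eqref{stair2} reduces to $L\sinh\chi=c\sqrt{\mu\nu}$. This is the equation that defines $\chi$, so the pair \eqref{c11} is critical.

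\section{The staircase linearized ALM}\label{s3}

Fix a critical pair and its staircase, and set $t_{N+1}=0$. The method starts from
\begin{equation}\label{init}
\lambda^0=\hat\lambda^0=0,\qquad x^0=\arg\min_x\Big\{(1-s_0)\theta(x)+\frac\alpha2\|x\|^2\Big\},\qquad \hat x^0=(1-s_0)x^0,
\end{equation}
where $x^0=0$ if $s_0=1$. For $k=0,\dots,N-1$ it computes
\begin{subequations}\label{alg}
\begin{align}
\tilde\lambda^k&=\arg\min_\lambda\Big\{\psi_0(\lambda)+\frac{\nu t_k}2\|\lambda\|^2+\lambda^T(\nu\hat\lambda^k+Ax^k)+\frac{Lq_k}{2p_k}\|\lambda-\lambda^k\|^2\Big\},\label{a1}\\
\lambda^{k+1}&=\tilde\lambda^k+\frac{q_k}{q_{k+1}}(\tilde\lambda^k-\lambda^k),\qquad \hat\lambda^{k+1}=\hat\lambda^k+(t_k-t_{k+1})\tilde\lambda^k,\label{a2}\\
\tilde x^k&=\arg\min_x\Big\{\theta_0(x)+\frac{\mu s_k}2\|x\|^2+x^T(\mu\hat x^k-A^T\lambda^{k+1})+\frac{Lp_k}{2q_{k+1}}\|x-x^k\|^2\Big\},\label{a3}\\
x^{k+1}&=\tilde x^k+\frac{p_k}{p_{k+1}}(\tilde x^k-x^k),\qquad \hat x^{k+1}=\hat x^k+(s_k-s_{k+1})\tilde x^k.\label{a4}
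\end{align}
\end{subequations}
The primal output is $\hat x=\hat x^N$. It costs $N$ products with each of $A$ and $A^T$. If a dual output is wanted, we perform \eqref{a1} once more with $k=N$ and return $\hat\lambda=\hat\lambda^{N+1}=\hat\lambda^N+t_N\tilde\lambda^N$. This takes one further product with $A$.

All subproblems are strongly convex. Indeed, $p_k>0$ for $k\ge0$ and $q_k>0$ for $k\ge1$. In particular $\alpha+\mu>0$, and $\nu>0$ if $q_0=0$.

\subsection{Prediction-correction interpretation}

Steps \eqref{a1} and \eqref{a3} are predictions, and \eqref{a2} and \eqref{a4} are corrections by extrapolation. For \eqref{psi}, the dual prediction is explicit:
\[
\tilde\lambda^k=\frac{1}{\nu t_k+Lq_k/p_k}\Big[\frac{Lq_k}{p_k}\lambda^k-\nu\hat\lambda^k-(Ax^k-b)\Big]_+ .
\]
Up to a constant, the objective of \eqref{a3} is
\[
\theta(x)-(\lambda^{k+1})^TAx+\frac{Lp_k}{2q_{k+1}}\|x-x^k\|^2-\frac{\mu(1-s_k)}2\Big\|x-\frac{\hat x^k}{1-s_k}\Big\|^2,
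\]
where the last term is absent if $s_k=1$. Compared with \eqref{HXY}, there is a negative proximal term centered at the running average. Since $Lp_k/q_{k+1}=p_k^2/(s_k-t_{k+1})>p_k^2\ge\mu(1-s_k)$, this is still one ordinary proximal step for $\theta$. The start \eqref{init} is at most one more proximal step, or a minimization of $\theta$ when $\alpha=0$.

For $\mu=\nu=0$, put $\beta=\sqrt{\alpha/\gamma}/L$. Then $x^0$ minimizes $\theta(x)+\frac{\beta L^2}2\|x\|^2$, and on \eqref{P} the iteration reads
\begin{equation}\label{simple}
\begin{cases}
\tilde\lambda^k=[\lambda^k-\beta(Ax^k-b)]_+, & \lambda^{k+1}=2\tilde\lambda^k-\lambda^k,\\
\tilde x^k=\arg\min_x\{\theta(x)-(\lambda^{k+1})^TAx+\frac{\beta L^2}2\|x-x^k\|^2\}, & x^{k+1}=2\tilde x^k-x^k.
\end{cases}
\end{equation}
The output is $\hat x=(x^0+2\sum_{k<N}\tilde x^k)/(2N+1)$. In this case the iterates do not depend on $N$, so a single run is optimal at every step.

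\subsection{A family of matrices}

The analysis uses the matrices
\[
H(s,t)=\begin{pmatrix}(\alpha+\mu(1-s^2))I_n&(s-t)A^T\\ (s-t)A&(\gamma+\nu(1-t^2))I_m\end{pmatrix}.
\]
The right-hand side of \eqref{G} is $\frac12\|w\|^2_{H(1,1)}$. The method moves $(s,t)$ from $(1,1)$ to $(0,0)$: a primal step lowers $s$, and a dual step lowers $t$. Condition \eqref{stair} puts each corner of this path on the boundary of the region where $H(s,t)\succeq0$ for all $\|A\|\le L$.

\section{Convergence analysis}\label{s4}

Fix $w=(x,\lambda)\in\Omega$. We split the gap into one contribution per step and then bound these contributions by a telescoping sum. Put $s_{-1}=1$, $\hat x^{-1}=0$, $\tilde x^{-1}=x^0$ and $q_{N+1}=\sqrt{\gamma+\nu}$. For $-1\le k<N$, let
\[
\Delta_k=(s_k-s_{k+1})\big\{\theta_0(\tilde x^k)-\theta_0(x)+\lambda^TA(x-\tilde x^k)\big\}+\frac\mu2\big\{\|\hat x^{k+1}+s_{k+1}x\|^2-\|\hat x^k+s_kx\|^2\big\},
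\]
with $\Delta_{-1}=0$ if $s_0=1$. For $0\le k\le N$, let
\[
\Gamma_k=(t_k-t_{k+1})\big\{\psi_0(\tilde\lambda^k)-\psi_0(\lambda)-(\lambda-\tilde\lambda^k)^TAx\big\}+\frac\nu2\big\{\|\hat\lambda^{k+1}+t_{k+1}\lambda\|^2-\|\hat\lambda^k+t_k\lambda\|^2\big\}.
\]

\begin{lemma}\label{split}
We have $\cL(\hat x,\lambda)-\cL(x,\hat\lambda)\le\sum_{k=-1}^{N-1}\Delta_k+\sum_{k=0}^N\Gamma_k$.
\end{lemma}

\begin{proof}
The weights $s_k-s_{k+1}$ are nonnegative and sum to one, and $\hat x$ is the corresponding average of the points $\tilde x^k$. The squared norms telescope. By the convexity of $\theta_0$,
\[
\sum_k\Delta_k\ge\theta_0(\hat x)-\theta_0(x)+\lambda^TA(x-\hat x)+\frac\mu2(\|\hat x\|^2-\|x\|^2)=\cL(\hat x,\lambda)-\cL(x,\lambda).
\]
In the same way, $\sum_k\Gamma_k\ge\cL(x,\lambda)-\cL(x,\hat\lambda)$.
\end{proof}

Define
\[
\Phi_k=\frac12\|w-(x^k,\lambda^k)\|^2_{H(s_k,t_k)},\qquad \Phi'_k=\frac12\|w-(x^k,\lambda^{k+1})\|^2_{H(s_k,t_{k+1})}.
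\]

\begin{lemma}\label{step}
For $0\le k<N$, we have $\Gamma_k\le\Phi_k-\Phi'_k$ and $\Delta_k\le\Phi'_k-\Phi_{k+1}$.
\end{lemma}

\begin{proof}
We begin with the primal step. Write
\[
z=x-\tilde x^k,\quad d=\tilde x^k-x^k,\quad y=\lambda-\lambda^{k+1},\quad g=\hat x^k+s_k\tilde x^k=\hat x^{k+1}+s_{k+1}\tilde x^k,
\]
and let $r_k=Lp_k/q_{k+1}$. Lemma \ref{opt} applied to \eqref{a3} gives
\[
\theta_0(\tilde x^k)-\theta_0(x)\le z^T(\mu g-A^T\lambda^{k+1}+r_kd).
\]
Since $p_{k+1}^2-p_k^2=\mu(s_k^2-s_{k+1}^2)$, the last term of $\Delta_k$ equals
\[
\frac\mu2\big\{\|g+s_{k+1}z\|^2-\|g+s_kz\|^2\big\}=-\mu(s_k-s_{k+1})g^Tz-\frac12(p_{k+1}^2-p_k^2)\|z\|^2 .
\]
The terms containing $g$ cancel, and we obtain
\begin{equation}\label{prim}
\Delta_k\le(s_k-s_{k+1})\{y^TAz+r_kd^Tz\}-\frac12(p_{k+1}^2-p_k^2)\|z\|^2 .
\end{equation}
Now $x-x^k=z+d$ and $p_{k+1}(x-x^{k+1})=p_{k+1}z-p_kd$. By \eqref{stair},
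\begin{align*}
\Phi'_k&=\frac12\|p_k(z+d)\|^2+\frac{q_{k+1}}L\,y^TA(p_kz+p_kd)+\frac12q_{k+1}^2\|y\|^2,\\
\Phi_{k+1}&=\frac12\|p_{k+1}z-p_kd\|^2-\frac{q_{k+1}}L\,y^TA(p_{k+1}z-p_kd)+\frac12q_{k+1}^2\|y\|^2 .
\end{align*}
Therefore
\[
\Phi'_k-\Phi_{k+1}=(p_k+p_{k+1})\Big\{\frac{q_{k+1}}Ly^TAz+p_kd^Tz\Big\}-\frac12(p_{k+1}^2-p_k^2)\|z\|^2 .
\]
This equals the right-hand side of \eqref{prim}, because $s_k-s_{k+1}=(p_k+p_{k+1})q_{k+1}/L$.

For the dual step, write instead $z=\lambda-\tilde\lambda^k$, $d=\tilde\lambda^k-\lambda^k$ and $y=x-x^k$. The derivation of \eqref{prim}, applied to \eqref{a1}, gives for every $0\le k\le N$
\begin{equation}\label{dual}
\Gamma_k\le(t_k-t_{k+1})\Big\{-z^TAy+\frac{Lq_k}{p_k}d^Tz\Big\}-\frac12(q_{k+1}^2-q_k^2)\|z\|^2 .
\end{equation}
By \eqref{stair},
\begin{equation}\label{Phi}
\Phi_k=\frac12\|q_k(z+d)\|^2-\frac{p_k}L(q_kz+q_kd)^TAy+\frac12p_k^2\|y\|^2,
\end{equation}
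and, for $k<N$,
\[
\Phi'_k=\frac12\|q_{k+1}z-q_kd\|^2+\frac{p_k}L(q_{k+1}z-q_kd)^TAy+\frac12p_k^2\|y\|^2 .
\]
For $k<N$ we have $t_k-t_{k+1}=p_k(q_k+q_{k+1})/L$, so $\Phi_k-\Phi'_k$ equals the right-hand side of \eqref{dual}.
\end{proof}

Only the first and the last step remain.

\begin{lemma}\label{ends}
We have $\Delta_{-1}\le\frac\alpha2\|x\|^2+\frac\gamma2\|\lambda\|^2-\Phi_0$ and $\Gamma_N\le\Phi_N-T$. Here, with $d=\tilde\lambda^N-\lambda^N$,
\begin{equation}\label{T}
T=\frac{p_N^2}2\Big\|x-x^N-\frac{q_N}{Lp_N}A^Td\Big\|^2+\frac{q_N^2}2\|\lambda-\tilde\lambda^N\|^2+\frac{q_N^2}2\Big\{\|d\|^2-\frac{\|A^Td\|^2}{L^2}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
If $s_0=1$, both sides of the first inequality vanish. Otherwise \eqref{init} is a step of the form \eqref{a3} with $s_{-1}=1$, with zero centers and with proximal weight $r_{-1}=\alpha/(1-s_0)$. With $z=x-x^0$, the derivation of \eqref{prim} gives
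\[
\Delta_{-1}\le(1-s_0)\lambda^TAz+\alpha z^Tx^0-\frac12(p_0^2-\alpha)\|z\|^2
=\frac\alpha2\|x\|^2+\frac\gamma2\|\lambda\|^2-\Phi_0-\frac\alpha2\|x^0\|^2 .
\]

For the last step, let $z=\lambda-\tilde\lambda^N$ and $y=x-x^N$. Since $t_N=p_Nq_N/L$ and $q_{N+1}\ge q_N$, inequality \eqref{dual} yields $\Gamma_N\le-\frac{p_Nq_N}Lz^TAy+q_N^2d^Tz$. Subtracting this from \eqref{Phi} gives
\[
\Phi_N-\Gamma_N\ge\frac{q_N^2}2(\|z\|^2+\|d\|^2)-\frac{p_Nq_N}Ld^TAy+\frac{p_N^2}2\|y\|^2=T .\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
For every critical pair and every problem in the class, the output of \eqref{init}--\eqref{alg} satisfies \eqref{G}.
\end{theorem}

\begin{proof}
Lemmas \ref{split}--\ref{ends} give
\begin{equation}\label{total}
\cL(\hat x,\lambda)-\cL(x,\hat\lambda)\le\frac\alpha2\|x\|^2+\frac\gamma2\|\lambda\|^2-T .
\end{equation}
This holds for an arbitrary matrix $A$. If $\|A\|\le L$, then $T\ge0$.
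\end{proof}

\section{Lower bound}\label{s5}

The staircase that defines the method also defines a worst-case problem. We first construct this problem in dimension $N+1$. We then hide it in a larger space so that the multipliers we need stay nonnegative.

\subsection{A problem built from the staircase}

Vectors in $\Re^{N+1}$ are indexed by $0,\dots,N$.

\begin{lemma}\label{chain}
Let $(\alpha,\gamma)$ be a positive critical pair. There exist a lower bidiagonal matrix $B$ of order $N+1$ with $\|B\|\le L$, a vector $h=(h_0,0,\dots,0)^T$, and vectors $\xi,\eta$ with positive entries that have the following property. With $\xi'_k=s_k\xi_k$ and $\eta'_k=t_k\eta_k$,
\begin{align}
h-B\xi&=\nu\eta', & B^T\eta'&=(\mu+\alpha)\xi,\label{K1}\\
h-B\xi'&=(\nu+\gamma)\eta, & (B^T\eta)_k&=\mu\xi'_k\quad(k<N).\label{K2}
\end{align}
The triple $(h,\xi,\eta)$ may be multiplied by any positive number. The ratio $\|\xi\|/\|\eta\|$ is a continuous function of $\gamma/\alpha$.
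\end{lemma}

\begin{proof}
We use the notation of \eqref{stair2}; all $P_j$ are now positive. Let $c_0=1$, and define $c_1,\dots,c_{2N}$ by
\begin{equation}\label{cond}
c_{j-1}\Big(\frac L{P_{j-1}}-\frac{\mu_j\sigma_j}{P_j}\Big)=c_j\Big(\frac L{P_{j+1}}+\frac{\mu_j\sigma_j}{P_j}\Big).
\end{equation}
These numbers are positive, because \eqref{stair2} gives
\[
\frac L{P_{j-1}}-\frac{\mu_j\sigma_j}{P_j}=\frac{\alpha_j+\mu_j(1-\sigma_{j-1}\sigma_j)}{P_j(\sigma_{j-1}-\sigma_j)}>0 .
\]
Set $c_{-1}=c_{2N+1}=0$. For $0\le j\le2N+1$ put
\[
C_j=c_{j-1}+c_j,\qquad \zeta_j=\frac{\sqrt{C_j}}{P_j},\qquad \zeta'_j=\sigma_j\zeta_j ,
\]
and for $0\le j\le2N$ put $a_j=Lc_j/\sqrt{C_jC_{j+1}}$. Define the linear map $(Kz)_j=a_{j-1}z_{j-1}-a_jz_{j+1}$, where terms with an index out of range are omitted. We have
\[
a_{j-1}\zeta_{j-1}=\frac{Lc_{j-1}}{P_{j-1}\sqrt{C_j}},\qquad a_j\zeta_{j+1}=\frac{Lc_j}{P_{j+1}\sqrt{C_j}} .
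\]
Hence \eqref{cond} and \eqref{stair2}, respectively, give
\begin{align}
(K\zeta)_j&=\mu_j\zeta'_j &&(1\le j\le2N),\label{I1}\\
(K\zeta')_j-\sigma_j(K\zeta)_j&=P_j\sqrt{C_j}=P_j^2\zeta_j &&(0\le j\le2N+1).\label{I2}
\end{align}
Since $P_j^2+\mu_j\sigma_j^2=\alpha_j+\mu_j$ and $\sigma_{2N+1}=0$, it follows that
\begin{equation}\label{I3}
(K\zeta')_j=(\alpha_j+\mu_j)\zeta_j\qquad(1\le j\le2N+1).
\end{equation}

Now define
\[
B_{kk}=a_{2k},\quad B_{k+1,k}=-a_{2k+1},\quad \eta_k=\zeta_{2k},\quad \xi_k=\zeta_{2k+1},\quad h_0=\nu\eta_0+(B\xi)_0 .
\]
The even entries of $K\zeta$ form the vector $-B\xi$, and the odd entries form $B^T\eta$. The same is true for the primed vectors. Thus \eqref{I1} and \eqref{I3} give all of \eqref{K1} and \eqref{K2}, except for row $0$ of the two equations on the left. In \eqref{K1} that row is the definition of $h_0$, since $t_0=1$. In \eqref{K2} it follows from \eqref{I2} with $j=0$, which reads $(B\xi)_0-(B\xi')_0=\gamma\eta_0$.

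To bound the norm, interleave any $y,x\in\Re^{N+1}$ as $z=(y_0,x_0,y_1,x_1,\dots)$. Then
\[
|y^TBx|\le\sum_{j=0}^{2N}a_j|z_jz_{j+1}|\le\frac L2\sum_{j=0}^{2N}c_j\Big(\frac{z_j^2}{C_j}+\frac{z_{j+1}^2}{C_{j+1}}\Big)=\frac L2(\|x\|^2+\|y\|^2),
\]
so $\|B\|\le L$. The equations \eqref{K1}--\eqref{K2} are homogeneous in $(h,\xi,\eta)$, and the continuity follows from Lemma \ref{curve}(b).
\end{proof}

\subsection{A resisting oracle for inequality constraints}

\begin{lemma}\label{oracle}
Let $B$, $\eta$ and $\eta'$ be as in Lemma \ref{chain}, and let an $N$-product method be given. There exist dimensions $m,n$ with the following property. For any admissible $\theta,\psi$ in these dimensions, there are matrices $U=(u_0,\dots,u_N)$ and $V=(v_0,\dots,v_N)$ with orthonormal columns such that
\[
v_0=\one/\sqrt m,\qquad V\eta\ge0,\qquad V\eta'\ge0,
\]
and the output of the method for $A=VBU^T$ satisfies $u_N^T\hat x=0$.
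\end{lemma}

\begin{proof}
Take $n=N+J+2$ and $m=NM$, where $M\ge2N+2$ is an integer so large that
\begin{equation}\label{M}
\frac{\eta_0}{\sqrt{NM}}\ge\|\eta\|\frac{\sqrt{2N+2}}M .
\end{equation}
Split the coordinates of $\Re^m$ into blocks $1,\dots,N$ of size $M$.

We first show that, for any set of at most $N$ vectors in $\Re^M$, there is a unit vector orthogonal to them and to $\one$ whose entries are all at least $-\sqrt{2N+2}/M$. Consider the points $z\in\Re^M_+$ for which $z-\one$ satisfies these orthogonality conditions. This system contains $\one$ and has at most $N+1$ equations, so it has a basic solution $z$ with at most $N+1$ nonzero entries. The entries sum to $M$, and therefore
\[
\|z-\one\|^2=\|z\|^2-M\ge\frac{M^2}{N+1}-M\ge\frac{M^2}{2N+2}.
\]
The vector $(z-\one)/\|z-\one\|$ has the required properties.

We now choose the columns while the method runs. By adding zero queries, we may assume that it makes exactly $N$ products with $A^T$. After $k$ of them, the columns $v_0,\dots,v_k$ and $u_0,\dots,u_{k-1}$ will have been fixed. Note that $Au_i$ depends only on $v_i,v_{i+1}$, and $A^Tv_i$ depends only on $u_{i-1},u_i$.
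\begin{itemize}
\item If the method asks for $Ax$, answer $\sum_{i<k}(u_i^Tx)Au_i$.
\item If it asks for $A^T\lambda$, choose a unit vector $u_k$ orthogonal to $u_0,\dots,u_{k-1}$ and to all vectors submitted to $A$ so far. Answer $\sum_{i\le k}(v_i^T\lambda)A^Tv_i$. Then use the preceding paragraph to choose $v_{k+1}$, supported on block $k+1$ and orthogonal to $\one$ and to all vectors submitted to $A^T$ so far, including $\lambda$.
\item When the method stops, choose a unit vector $u_N$ orthogonal to $u_0,\dots,u_{N-1}$, to all vectors submitted to $A$, and to $\hat x$.
\end{itemize}
Every column omitted from an answer is orthogonal to the corresponding query. So all answers agree with $A=VBU^T$. The columns of $V$ are orthonormal, because $v_1,\dots,v_N$ have disjoint supports and are orthogonal to $\one$. On block $k$, the vector $V\eta$ equals $\eta_0v_0+\eta_kv_k$, which is nonnegative by \eqref{M}. The same holds for $V\eta'$, since $\eta'_0=\eta_0$ and $0\le\eta'_k\le\eta_k$.
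\end{proof}

\begin{theorem}\label{lower}
Let $(\alpha,\gamma)$ be a positive critical pair, and let $\xi,\eta$ be as in Lemma \ref{chain}. Take $\theta=\frac\mu2\|\cdot\|^2$ on $\cX=\{x\mid\|x\|\le\|\xi\|\}$. For every $N$-product method there are a problem in the class with this $\theta$ and with $\psi$ of the form \eqref{psi}, and a point $(x^\circ,\lambda^\circ)\in\Omega$ with $\|x^\circ\|=\|\xi\|$ and $\|\lambda^\circ\|=\|\eta\|$, such that
\begin{equation}\label{LB}
\cL(\hat x,\lambda^\circ)-F(x^\circ)\ge\frac\alpha2\|x^\circ\|^2+\frac\gamma2\|\lambda^\circ\|^2 .
\end{equation}
If $\nu=0$, then $x^\circ$ solves \eqref{P} and has a multiplier of norm at most $\|\eta\|$. All of this remains true if $\Re^m_+$ is replaced by $\Re^m$ in \eqref{psi}, which turns the constraints into equalities.
\end{theorem}

\begin{proof}
Take $m,n$ from Lemma \ref{oracle} and set $b=h_0\one/\sqrt m$. The lemma provides $A=VBU^T$, and then $b=Vh$. Put $x^\circ=U\xi$ and $\lambda^\circ=V\eta\ge0$.

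By \eqref{K1}, we have $b-Ax^\circ=\nu V\eta'$ and $h^T\eta'=\nu\|\eta'\|^2+(\mu+\alpha)\|\xi\|^2$. Hence
\begin{equation}\label{v1}
F(x^\circ)=\frac\mu2\|\xi\|^2+\frac\nu2\|\eta'\|^2=\frac12h^T\eta'-\frac\alpha2\|\xi\|^2 .
\end{equation}

Next let $z=U^T\hat x$. Then $z_N=0$ and $\theta(\hat x)\ge\frac\mu2\|z\|^2$, so
\[
\cL(\hat x,\lambda^\circ)\ge\frac\mu2\|z\|^2+\eta^T(h-Bz)-\frac\nu2\|\eta\|^2 .
\]
By \eqref{K2} and $\xi'_N=0$, the vector $\xi'$ minimizes the right-hand side over $\{z\mid z_N=0\}$. Also $h^T\eta=(\nu+\gamma)\|\eta\|^2+\mu\|\xi'\|^2$. Therefore
\begin{equation}\label{v2}
\cL(\hat x,\lambda^\circ)\ge\frac\mu2\|\xi'\|^2+\Big(\gamma+\frac\nu2\Big)\|\eta\|^2=\frac12h^T\eta+\frac\gamma2\|\eta\|^2 .
\end{equation}
Since $h^T\eta=h_0\eta_0=h^T\eta'$, subtracting \eqref{v1} from \eqref{v2} proves \eqref{LB}.

If $\nu=0$, then $Ax^\circ=b$. The vector $\lambda^*=\frac\mu{\mu+\alpha}V\eta'\ge0$ satisfies $A^T\lambda^*=\mu x^\circ$ and $\|\lambda^*\|\le\|\eta\|$. So $(x^\circ,\lambda^*)$ is a saddle point. None of these computations changes when $\lambda$ ranges over $\Re^m$.
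\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Sufficiency in (i) is Theorem \ref{upper}. If $(\alpha,\gamma)$ does not satisfy the condition in (i), Lemma \ref{curve}(c) gives a positive critical pair that is strictly larger in both entries. Apply Theorem \ref{lower} to that pair. Since $\cL(x^\circ,\hat\lambda)\le F(x^\circ)$ and $x^\circ\ne0$, the estimate \eqref{G} fails at $(x^\circ,\lambda^\circ)$.

In (ii), the minimum exists by Lemma \ref{curve}(a), and Theorem \ref{upper} shows that it can be guaranteed. Let $\cE^+\ge\cE_N(R,S)$ be the corresponding infimum over positive critical pairs. We claim that, subject to $\|\xi\|\le R$ and $\|\eta\|\le S$, the supremum of the right-hand side of \eqref{LB} is at least $\cE^+$. The ratio $\|\xi\|/\|\eta\|$ is continuous in $\omega=\gamma/\alpha\in(0,\infty)$, so one of three cases occurs.
\begin{itemize}
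\item The ratio equals $R/S$ for some $\omega$. Scale so that $\|\xi\|=R$ and $\|\eta\|=S$. The right-hand side of \eqref{LB} is then at least $\cE^+$.
\item The ratio exceeds $R/S$ for all $\omega$. Scale so that $\|\xi\|=R$, which gives $\|\eta\|<S$. The right-hand side is at least $\frac12\alpha R^2\ge\cE^+/(1+\omega S^2/R^2)$. Let $\omega\to0$.
\item The ratio is below $R/S$ for all $\omega$. Scale so that $\|\eta\|=S$, which gives $\|\xi\|<R$. The right-hand side is at least $\frac12\gamma S^2\ge\cE^+/(1+R^2/(\omega S^2))$. Let $\omega\to\infty$.
\end{itemize}
So no method guarantees less than $\cE^+$. This proves (ii), and also that $\cE^+=\cE_N(R,S)$. All the problems used have $\psi$ of the form \eqref{psi}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For the upper bounds, put $x=x^*$ in \eqref{G} and use $\cL(x^*,\hat\lambda)\le F(x^*)$. In (a) and (b), maximizing over $\lambda\in\operatorname{dom}\psi$ with $\|\lambda\|\le S$ gives $e(\hat x)\le\frac12(\alpha\|x^*\|^2+\gamma S^2)$. For (a), take \eqref{c00} with $\alpha R^2=\gamma S^2$. For (b), take \eqref{c10} with $\phi=\pi/(4N+4)$, where $\alpha=0$. For (c), take \eqref{c01} with $\phi=\pi/(4N+2)$, where $\gamma=0$, and maximize over all $\lambda$.

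For the lower bounds, consider the problems used in the preceding proof. They satisfy the assumptions of (a), (b) or (c), and in each case the error is at least the left-hand side of \eqref{LB}. So no guarantee is below $\cE_N(R,S)$, where $R$ is arbitrary in (b) and $S$ is arbitrary in (c). In (a), \eqref{c00} gives $\cE_N(R,S)=LRS/(2N+1)$. In (b), $\cE_N(R,S)$ is the infimum of $\frac12(\alpha R^2+\gamma S^2)$ over \eqref{c10}. Letting $R\to\infty$ forces $\alpha\to0$, that is, $\phi\to\pi/(4N+4)$, and gives the stated value. Part (c) follows from \eqref{c01} in the same way as $S\to\infty$.

Finally, the pair \eqref{c11} is positive and critical. Theorems \ref{upper} and \ref{lower} give (d).
\end{proof}

\section{Extension}\label{s6}

The authors of \cite{HXY} also consider the case where $\|A\|$ is hard to estimate, and they handle it with a more expensive subproblem. For $\mu=\nu=0$, we show that the optimal constant can be approached with the same proximal steps and no upper bound on $\|A\|$. The reason is that Section \ref{s4} uses $\|A\|\le L$ only in \eqref{T}, and only for one known vector.

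Consider \eqref{P}, and put $\kappa=S/R$ and $D=\operatorname{diag}(\kappa I_n,\kappa^{-1}I_m)$. Given a guess $\ell>0$ and a center $w^c=(x^c,\lambda^c)$, a \emph{stage} starts from
\[
\lambda^0=\lambda^c,\qquad x^0=\arg\min_x\Big\{\theta(x)-(\lambda^c)^TAx+\frac{\kappa\ell}2\|x-x^c\|^2\Big\}.
\]
It runs \eqref{simple} with $L=\ell$ and $\beta=\kappa/\ell$, and in iteration $k$ it tests whether
\begin{equation}\label{test}
\|A^T(\lambda^{k+1}-\lambda^k)\|\le\ell\|\lambda^{k+1}-\lambda^k\| .
\end{equation}
We apply \eqref{total} with $N=k$, $\alpha=\kappa\ell/(2k+1)$ and $\gamma=\ell/(\kappa(2k+1))$. Its proof also covers $k=0$, and for $\mu=\nu=0$ it is unchanged when the origin is moved to $w^c$. If \eqref{test} holds, the last term of \eqref{T} is nonnegative. For all $w\in\Omega$ we then have
\begin{equation}\label{stage}
\frac{2k+1}\ell\big\{\cL(\hat x,\lambda)-\cL(x,\hat\lambda)\big\}\le\frac12\|w-w^c\|_D^2-\frac12\|w-w^+\|_D^2,
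\end{equation}
where
\[
\hat x=\frac{x^0+2\sum_{i<k}\tilde x^i}{2k+1},\qquad \hat\lambda=\frac{\tilde\lambda^k+2\sum_{i<k}\tilde\lambda^i}{2k+1},\qquad w^+=\Big(x^k+\frac{A^T(\tilde\lambda^k-\lambda^k)}{\kappa\ell},\ \tilde\lambda^k\Big).
\]

The adaptive method starts with $w^c=0$ and $\ell=\ell_0$. A stage ends at its first failed test, or when $N$ tests have been made in total. For the last test that the stage passed, we record $(\hat x,\hat\lambda)$ with weight $(2k+1)/\ell$ and make $w^+$ the new center. If it passed none, the center is kept. After each failure, $\ell$ is multiplied by $1+\delta$. The output is the weighted average of the recorded points.

\begin{theorem}
Let $0<\ell_0\le\|A\|$, $\delta>0$ and $N_0=\lceil\log(\|A\|/\ell_0)/\log(1+\delta)\rceil$. Suppose that $2N>3N_0+1$. The adaptive method uses $N$ products with each of $A$ and $A^T$. Its output satisfies
\[
\cL(\hat x,\lambda)-\cL(x,\hat\lambda)\le\frac{(1+\delta)\|A\|RS}{2N-1-3N_0}
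\]
for all $(x,\lambda)\in\Omega$ with $\|x\|\le R$ and $\|\lambda\|\le S$.
\end{theorem}

\begin{proof}
Each test needs the two products $Ax^k$ and $A^T\lambda^{k+1}$. A restart needs no other product, since $A^T\tilde\lambda^k=\frac12(A^T\lambda^k+A^T\lambda^{k+1})$.

A test can fail only if $\ell<\|A\|$. So at most $N_0$ tests fail, there are at most $N_0+1$ stages, and $\ell\le(1+\delta)\|A\|$ throughout. A stage that passes $j\ge1$ tests has weight $(2j-1)/\ell$. The total weight is therefore at least
\[
\frac{2(N-N_0)-(N_0+1)}{(1+\delta)\|A\|}.
\]
Summed over the stages, the right-hand sides of \eqref{stage} give at most $\frac12\|w\|_D^2\le RS$. The claim follows because the gap is convex in $(\hat x,\hat\lambda)$.
\end{proof}

For $\delta=N^{-1/2}$ and fixed $\|A\|/\ell_0$, this bound is $1+O(N^{-1/2})$ times the optimal value $\|A\|RS/(2N+1)$.

\section{Conclusions}\label{s7}

We have found the exact dimension-free worst-case gap of deterministic matrix--vector methods for convex programs with linear inequality constraints, and more generally for bilinearly coupled convex--concave problems. One scalar sequence, the staircase, gives both an optimal method and a worst-case problem for all strong convexity moduli. The method has the same cost per iteration as the indefinite linearized ALM.

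Our guarantees concern averaged outputs. We make no claim about the convergence of the unaveraged iterates or about practical performance. The exact complexity for randomized methods, and for the KKT residual in place of the gap, is not determined here.

\end{document}
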